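# Transformer vs. MLP-Mixer: A Two-Token Proof of the Exponential Expressive Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Navon and Bronstein showed that, at equal depth $p$ and equal parameter budget, the log separation rank of transformers exceeds that of MLP-mixers by a factor $\Omega((3/2)^p)$. Their proof combines a recursive estimate for mixers with a transformer lower bound of Levine et al., which carries most of the difficulty. We prove both bounds from scratch, in a few lines each. With a skew-symmetric score, an attention layer acts on two tokens by a quarter turn and a scaling. The whole network then has a closed form, and its separation rank can be read off the multinomial theorem. We also determine exactly where the gap holds in the depth-efficiency regime.

## 1. Introduction

Since the MLP-mixer [9] was proposed as an alternative to attention, it has been natural to ask what is lost in the exchange. Navon and Bronstein [6, Theorem 5.1] measured the loss by the separation rank, which quantifies how strongly a network can couple two halves of its input. They found a gap that is exponential in the depth, even after taking logarithms.

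We consider three questions about their theorem. (1) What limits the mixer? (2) Is there a transformer whose high separation rank can be seen directly? (3) How fast may the depth grow with the budget?

The answers are as follows. (1) A mixer is a polynomial of degree at most $2^p$, so it has few monomials. (2) Take one head, a skew-symmetric key matrix, and identity matrices everywhere else. On two tokens, each output of this network is a coordinate times the $\frac{3^p-1}{2}$-th power of a bilinear form. (3) The depth may be any fixed fraction below one of $\log_3(\text{width})$. It may reach $\log_3(\text{width})$ exactly when the input length is at least a fixed positive power of the width.

In summary, our main contribution is the construction in (2), which makes the proof short and self-contained. That proof is given in full in Section 5. The appendices serve only to complete the answer to (3).

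## 2. Related works

The separation rank is due to Beylkin and Mohlenkamp [1]. Levine et al. [4, 5] bounded it for self-attention. Their lower bound evaluates the network on a grid of template vectors. It then designs weights for which the grid contains a Hadamard power of a Gram matrix, and finds templates for which that power has high rank. Wies et al. [10] and Razin et al. [8] follow the same route in other settings. Navon and Bronstein [6] quote this bound and compare it with a mixer bound obtained by tracking the rank through each network operation. We know of no other proof of their theorem.

From [4] we keep the idea of aiming for a power of an inner product. We need no grid, templates or Hadamard-power lemma, and all our layers are the same. Bounding separation rank by counting monomials appears, for transformers, in [10]. Comparing architectures by degree appears in [3]. The rank of a coefficient matrix is a standard tool of algebraic complexity, going back to Nisan [7]. Two-token inputs and skew-symmetric matrices also occur, for a different purpose, in the study of a single softmax layer in [2].

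## 3. Problem formulation

An input is a matrix $X\in\mathbb R^{n\times m}$ whose rows $x_1,\dots,x_n$ are the tokens. The length $n$ is even, and $m$ is the width.

### 3.1. MLP-mixer formulation

**Definition 3.1.** A mixer of depth $p$ is a composition of layers $L_1,\dots,L_p$ of the form

$$
L_\ell(X)=\mathbf 1_R[\ell]\,\pi'_\ell(X)+
\begin{cases}
\sigma_2\big(W_\ell\,\pi_\ell(X)\big), & \ell \text{ odd},\quad W_\ell\in\mathbb R^{n\times n},\\
\sigma_2\big(\pi_\ell(X)\,W_\ell\big), & \ell \text{ even},\quad W_\ell\in\mathbb R^{m\times m}.
\end{cases}
$$

Here $\sigma_2$ squares each entry, $\pi_\ell$ and $\pi'_\ell$ are arbitrary permutations of the entries, and $R$ is the set of layers with a residual connection.

### 3.2. Relaxing assumptions

We use the relaxations of [6]. For the mixer, these are the square activation and the absence of normalization. The transformer is the model of [4], without softmax, ReLU or normalization. A layer with $H$ heads, where $H$ divides $m$, is

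$$
x_i\ \longmapsto\ \sum_{h=1}^H\sum_{j=1}^n\langle Q_hx_i,K_hx_j\rangle\,O_hV_hx_j,
\qquad Q_h,K_h,V_h,O_h^{\top}\in\mathbb R^{(m/H)\times m},
\tag{1}
$$

with an optional residual term $x_i$. The linear feed-forward maps are absorbed into the $O_h$. A transformer of depth $p$ has $4pm^2$ parameters, so a budget $B$ allows any width up to

$$
w:=\sqrt{B/(4p)}.
$$

Counting the feed-forward matrices separately would change $w$ by a constant factor.

## 4. Separation-rank

### 4.1. Introducing the separation rank

For a real function $y(u,v)$ of two groups of variables, $\operatorname{sep}(y)$ is the least number of terms in an identity

$$
y(u,v)=\sum_t g_t(u)\,g'_t(v),
$$

where $g_t$ and $g'_t$ are arbitrary functions. Fixing some variables to constants cannot increase it.

### 4.2. Extending the separation rank

Consider all output entries of a network and all partitions of its tokens into two equal halves. The smallest of the resulting separation ranks is its $\text{inf-sep}$, and the largest is its $\text{sup-sep}$. For a class of networks, each of the two quantities is maximized over the class.

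### 4.3. Expressive gap definition

Let $\mathcal F^T_{B,p}$ and $\mathcal F^{MM}_{B,p}$ be the classes of all transformers and all mixers on $n$ tokens with depth $p$ and at most $B$ parameters. Put

$$
G(B,p):=\frac{\log\text{inf-sep}(\mathcal F^T_{B,p})}{\log\text{sup-sep}(\mathcal F^{MM}_{B,p})}.
$$

We take $B$ large enough for the mixer class to be nonempty. Some mixer then computes $(X_{11}+X_{21})^{2^p}$, so the denominator is positive. Following [6, Definition 4.2], we write $\mathcal F^{MM}_{B,p}\prec_f\mathcal F^T_{B,p}$ if $G=\Omega(f(p))$ in the limit $B\to\infty$, where the depth may be chosen to grow with the budget.

## 5. Separation-rank bounds

The following is the theorem of Navon and Bronstein, with the constant and the dependence of depth on budget made explicit.

**Theorem 5.1.** *For every even $n$ and every $2\le p\le\log_3w$,*

$$
G(B,p)\ \ge\ \frac19\Big(1-\frac{p}{\log_3w}\Big)\Big(\frac32\Big)^p .
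$$

*Hence $\liminf_{B\to\infty}G(B,p)\ge\frac19(\frac32)^p$ at every depth $p\ge2$. Moreover, $G(B,p)\ge\frac\varepsilon9(\frac32)^p$ uniformly for $2\le p\le(1-\varepsilon)\log_3w$. In particular,*

$$
\mathcal F^{MM}_{B,p}\prec_{(3/2)^p}\mathcal F^T_{B,p}.
$$

**Proof idea.** Both networks are polynomials. The number of monomials bounds the separation rank from above, which handles the mixer. For a power of an inner product this count is exact, and a transformer computes such a power.

**Elementary bounds.** We need two facts about polynomials.

**Lemma 5.2.** *Let $k\ge1$.*

*(i) A polynomial of degree at most $k$ in $N$ variables has separation rank at most $\binom{N+k}{k}\le(N+1)^k$, for any partition.*

*(ii) For $u,v\in\mathbb R^N$, the polynomial $\langle u,v\rangle^k$ has separation rank $\binom{N+k-1}{k}\ge(N/k)^k$. So does its product with any coordinate of $u$ or $v$.*

*Proof.* Each monomial is separable, which gives (i).

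For (ii), we first check that a polynomial $y=\sum_{\mu,\nu}C_{\mu\nu}u^\mu v^\nu$ has $\operatorname{sep}(y)=\operatorname{rank}C$. Splitting $C$ into rank-one matrices gives $\operatorname{sep}(y)\le\operatorname{rank}C$. Conversely, if $y=\sum_tg_t(u)g'_t(v)$, then every function $y(\cdot,v)$ lies in the span of the $g_t$. By interpolation in $v$, so does the coefficient of each $v^\nu$. These coefficients are the columns of $C$, so there are at least $\operatorname{rank}C$ terms.

The multinomial theorem gives

$$
\langle u,v\rangle^k=\sum_{|\mu|=k}\binom{k}{\mu}u^\mu v^\mu .
$$

Thus $C$ is diagonal, with $\binom{N+k-1}{k}$ nonzero entries. Multiplying by a coordinate only relabels its rows or its columns. $\square$

**MLP-mixer bounds.** The degree is all we need to know about a mixer.

**Lemma 5.3.** *For $p\ge2$, we have $\text{sup-sep}(\mathcal F^{MM}_{B,p})\le B^{2^p}$.*

*Proof.* Each layer at most doubles the degree, so every output has degree at most $2^p$ in $nm$ variables. Counting the parameters of the first two layers gives $nm+1\le n^2+m^2\le B$. Apply Lemma 5.2(i). $\square$

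**Transformer bounds.** The next lemma replaces the result that [6] imports.

**Lemma 5.4.** *Let $m$ be even and $k=(3^p-1)/2$. Some transformer of width $m$ and depth $p$ has $\text{inf-sep}\ge\binom{m+k-1}{k}$.*

*Proof.* In every layer use one head, no residual term, and

$$
Q=V=O=I,\qquad K=J:=\begin{pmatrix}0&I\\-I&0\end{pmatrix}.
$$

The layer is $x_i\mapsto\sum_j\omega(x_i,x_j)\,x_j$, where $\omega(a,b)=\langle a,Jb\rangle$ is skew-symmetric.

Fix an output position and a balanced partition. Put a token $a$ at that position and a token $b$ anywhere in the opposite half. Set all other tokens to zero, and note that they remain zero. Since $\omega(a,a)=\omega(b,b)=0$, one layer acts by

$$
(a,b)\ \longmapsto\ \omega(a,b)\,\rho(a,b),\qquad\text{where }\rho(a,b):=(b,-a).
$$

This map is homogeneous of degree three, and the quarter turn $\rho$ preserves $\omega$. It therefore sends $\omega(a,b)^e\rho^\ell(a,b)$ to $\omega(a,b)^{3e+1}\rho^{\ell+1}(a,b)$. Starting from $e=0$, after $p$ layers the pair is

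$$
\omega(a,b)^k\,\rho^p(a,b).
$$

The substitution $v=Jb$ permutes the coordinates of $b$ up to sign. Every output entry at the chosen position is then $\pm\langle a,v\rangle^k$ times a coordinate of $a$ or $v$. Apply Lemma 5.2(ii). $\square$

**Results.** It remains to divide one bound by the other.

*Proof of Theorem 5.1.* We have $w\ge3^p\ge9$, so the largest even $m\le w$ satisfies $m\ge w/2$. Also $3^{p-1}\le k\le3^p/2$. By Lemma 5.4,

$$
\log_3\text{inf-sep}(\mathcal F^T_{B,p})\ \ge\ k\log_3(m/k)\ \ge\ 3^{p-1}(\log_3w-p).
$$

Since $4p\le3^p\le w$, we have $B=4pw^2\le w^3$. By Lemma 5.3,

$$
\log_3\text{sup-sep}(\mathcal F^{MM}_{B,p})\ \le\ 3\cdot2^p\log_3w .
$$

Dividing proves the theorem. $\square$

The same division applies to mixers of depth at most $\gamma p$ and gives the ratio $\Omega((3/2^\gamma)^p)$. This recovers the threshold $\gamma<\log_23$ of [6, Proposition 5.10].

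**Remark 5.5 (residual connections and generic weights).** Lemma 5.4 also holds for every residual pattern and almost all weights. Let $y^R$ be our network $y$ with residual terms added. Then $\lambda^{-3^p}y^R(\lambda X)\to y(X)$ coefficientwise as $\lambda\to\infty$. Rescaling preserves the rank of a coefficient matrix, and rank cannot increase in a limit, so $y^R$ satisfies the same bound. The bound is certified by finitely many minors. These are nonzero polynomials in the weights, so, as in [4], they vanish only on a null set.

**Remark 5.6 (the range of depths).** The statement in [6] leaves the range of depths implicit. Its transformer bound assumes $p<\log_3m$, and its Theorems 5.5 and 5.7 give the quotient

$$
\frac19\Big(\frac32\Big)^p\,\frac{\log_3(m-H)-p+2-\log_32}{\log_3(2Hm^2n^2)}.
$$

This is $\Omega((3/2)^p)$ only if eventually $p\le(1-\varepsilon)\log_3m$ for some fixed $\varepsilon>0$. Since $m\le w$, Theorem 5.1 covers every case that those bounds establish. The next proposition settles the remaining depths up to $\log_3w$.

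**Proposition 5.7.** *Let $B\to\infty$, with $n$ and $p$ allowed to depend on $B$, and suppose $2\le p\le\log_3w$. Then $G(B,p)=\Omega((3/2)^p)$ if and only if*

$$
\liminf_{B\to\infty}\frac{\log(nw/3^p)}{\log w}>0 .
\tag{2}
$$

*Proof.* See Appendix B. $\square$

So the gap holds on the whole range $p\le\log_3w$ once $n\ge w^\varepsilon$. The bound of Lemma 5.3 does not involve $n$, so the same is true if each class may choose its own input length. For bounded $n$, the margin $\varepsilon$ in Theorem 5.1 cannot be removed.

## 6. Conclusions and discussion

The ratio $3/2$ compares the degree of an attention layer with the degree of a mixer layer. Degree alone limits the mixer. The substance of the theorem is that attention can turn its higher degree into separation rank, and two tokens with a skew-symmetric score suffice to show this. Like the original theorem, these results concern the polynomial models of Section 3. They make no claim about softmax attention or non-polynomial activations.

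## Appendix A. Several heads and tokens

When $3^p$ is close to the width, two tokens carry too few variables. We therefore compute an inner product spread over $2r$ tokens. As in [4], the later layers cube a scalar.

**Lemma A.1.** *Let $p\ge2$, $k=3^{p-2}$ and $H\mid m$. Let $r,s$ be positive integers with*

$$
r\le H,\qquad 2r\le\min(n,\,m/H),\qquad 2r+2s\le m.
$$

*Some transformer of width $m$ and depth $p$ with $H$ heads has $\text{inf-sep}\ge\binom{rs+k-1}{k}$.*

*Proof.* Write a token as $x=(\alpha,\beta,u,v)\in\mathbb R^r\times\mathbb R^r\times\mathbb R^s\times\mathbb R^s$. Surplus coordinates are never read. The first layer is

$$
x_i\mapsto\sum_j\big(\langle v_i,u_j\rangle+\langle\beta_i,\beta_j\rangle\big)\,(\alpha_j,\beta_j,0,0).
$$

To put this in the form (1), let every $O_hV_h$ be the projection onto the first $2r\le m/H$ coordinates. The scores of the heads then add up to $\langle Qx_i,Kx_j\rangle$, where the stacked matrices $Q,K\in\mathbb R^{m\times m}$ can be chosen freely.

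With $\mathbf 1\in\mathbb R^m$ the all-ones vector, every later layer is

$$
x_i\mapsto\beta_{i,1}\sum_j\langle\alpha_j,\beta_j\rangle\,\mathbf 1.
$$

Here head $h\le r$ has query $\beta_{i,1}$, key $\alpha_{j,h}$ and output value $\beta_{j,h}\mathbf 1$. The other heads are zero.

Fix an output position and a balanced partition. For $t=1,\dots,r$, place tokens $(0,e_t,0,b_t)$ in the half containing that position, with $t=1$ at the position itself. Place tokens $(e_t,0,a_t,0)$ in the other half, and zeros elsewhere.

The first layer sends $(e_t,0,a_t,0)$ to zero, and sends

$$
(0,e_t,0,b_t)\ \longmapsto\ \Big(\sum_{t'}\langle a_{t'},b_t\rangle e_{t'},\ e_t,\ 0,\ 0\Big).
$$

The second layer then outputs $z\mathbf 1$ at the chosen position and zero elsewhere, where $z=\sum_t\langle a_t,b_t\rangle$. Each further layer sends $c\mathbf 1$ to $rc^3\mathbf 1$. Every final entry at the chosen position is thus a positive constant times $z^k$. Apply Lemma 5.2(ii) with $N=rs$. $\square$

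Taking $r=1$ and $s=\lfloor m/2\rfloor-1$ shows that the gap in Theorem 5.1 does not depend on using a single head. Any $H\le m/2$ dividing $m$ gives it, with a different constant.

**Remark A.2.** Take $r=H$, $s=H^2$, $m=4H^2$, $n\ge2H$, and the least $p$ with $3^{p-2}\ge H^3$. The lemma gives $\log\text{inf-sep}=\Omega(m^{3/2})$ at depth $O(\log m)$. Consequently the upper bound $\tilde O(pm)$ stated in [10, Theorem 1] cannot hold uniformly in $n$ and $H$. We do not use that bound.

## Appendix B. Proof of Proposition 5.7

Recall that $B\le w^3$. Hence $w\to\infty$, and the denominator of $G$ is at most $3\cdot2^p\log w$.

**Sufficiency.** By (2), there is $0<\varepsilon\le\frac12$ with $nw/3^p\ge w^{2\varepsilon}$ for all large $B$. If $w/3^p\ge w^\varepsilon$, Theorem 5.1 applies. Otherwise $n\ge w^\varepsilon$, and we take

$$
H=r=\lfloor w^\varepsilon/2\rfloor,\qquad s=r\lfloor w/(4r)\rfloor,\qquad m=4s\le w .
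$$

Since $4r^2\le w$, we have $s\ge r^2$, so the hypotheses of Lemma A.1 hold. Also $s\ge w/8\ge3^{p-2}=k$. The lemma gives $\text{inf-sep}\ge(rs/k)^k\ge r^k$. The numerator of $G$ is therefore $\Omega(3^p\log w)$, as required.

**Necessity.** Since $nw/3^p\ge n\ge2$, failure of (2) means that $nw/3^p=w^{o(1)}$ along a subsequence. On that subsequence, eventually $n\le w$.

A transformer output has degree at most $3^p$ in at most $nw$ variables. By Lemma 5.2(i) and the estimate $\binom{N+k}{k}\le(e(1+N/k))^k$, the numerator of $G$ is at most

$$
3^p\log\big(e(1+nw/3^p)\big)=o(3^p\log w).
$$

For the denominator, let $m$ be the largest even integer at most $w$. A mixer of this width has at most $pw^2\le B$ parameters. Let $u,v\in\mathbb R^{m/2}$ be the first halves of two tokens on opposite sides of a partition. The first layer can produce the $m$ entries $(u_c\pm v_c)^2$. The second permutes them into one row, combines them with weights $\pm\frac14$, and squares the result, giving $\langle u,v\rangle^2$. Identity weights and permutations in the remaining layers give $\langle u,v\rangle^{2^{p-1}}$.

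By Lemma 5.2(ii) and $2^p\le w^{\log_32}$, the denominator is at least

$$
2^{p-1}\log(m/2^p)=\Omega(2^p\log w).
$$

Thus $G=o((3/2)^p)$ along the subsequence. $\square$
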